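\documentclass[11pt]{article}
\usepackage{natbib,fullpage,times,amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}^n}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{The Query Complexity of Regularized Loss Minimization\\ with Linear Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the accelerated rate of stochastic dual coordinate ascent is optimal, already for ridge regression, among all randomized algorithms that see the examples through inner products. This follows from a lower bound for linear systems. Solving an $n\times n$ positive definite system of condition number $k^2\le n^2$ to accuracy $1/n$ takes $\Omega(nk)$ linear measurements of the matrix, however adaptively they are chosen. For $k\le n^{1/3-\delta}$ and accuracy $\epsilon\ge1/n$ we determine the exact order, $\Theta(nk\log(1/\epsilon))$. Both bounds hold once $k$ exceeds a constant. They extend to coordinate descent, to derivative-free optimization and, up to logarithms, to Lipschitz losses.
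\end{abstract}

\section{Introduction}

Given vectors $x_1,\ldots,x_n\in\reals^d$ of Euclidean norm at most $R$, convex scalar losses $\phi_1,\ldots,\phi_n$ and a parameter $\lambda>0$, we study the cost of minimizing
\begin{equation}\label{eqn:primal}
P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^\top w)+\frac\lambda2\|w\|^2 .
\end{equation}
Suppose the losses are $(1/\gamma)$-smooth, and write $\kappa=R^2/(\lambda\gamma)$. The Prox-SDCA method of \citet{SZ12} reaches expected sub-optimality $\epsilon$ in $(n+\kappa)\log((n+\kappa)/\epsilon)$ steps, each of which computes one prediction $x_i^\top w$. Acceleration replaces $n+\kappa$ by $n+\sqrt{n\kappa}$ \citep{SZ16,AZ17}.

Matching lower bounds are known for general finite sums \citep{WS16}, but they do not apply to \eqref{eqn:primal}. The gradient of $\phi_i(x_i^\top w)$ is a multiple of $x_i$. For the squared loss, therefore, $O(n)$ calls to a gradient oracle reveal the whole training set, whatever the value of $\kappa$. This leaves open whether $\sqrt{n\kappa}$ is needed for linear predictors, the problem for which these methods were designed.

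We count inner products instead. An algorithm may form any linear combinations of the examples for free, and may do unlimited computation with the numbers it has seen. It pays one unit for the inner product of two such combinations. If $K$ is the Gram matrix, $K_{ij}=x_i^\top x_j$, then this inner product has the form $p^\top Kq$. In fact we allow every linear function of $K$. Let $\Sym$ be the space of symmetric $n\times n$ matrices, with inner product $\langle M,A\rangle=\tr(MA)$ and norm $\|\cdot\|_F$. An unmarked norm is the Euclidean norm of a vector or the spectral norm of a matrix.

\begin{definition}
A $T$-query algorithm has an explicit input, a random seed, and access to an unknown $A\in\Sym$. For $t=1,\ldots,T$ it chooses $M_t\in\Sym$ and receives the exact real number $\langle M_t,A\rangle$. Each $M_t$, and the output, is an arbitrary measurable function of the explicit input, the seed and the earlier answers.
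\end{definition}

For problem \eqref{eqn:primal} the unknown matrix is $K$, and the losses and $\lambda$ are explicit. The output is a vector $a\in\reals^n$ representing $w=\sum_ia_ix_i$. The model contains SGD, SDCA, SVRG and their accelerated versions, at an amortized cost of $O(1)$ queries per step. It also contains conjugate gradients, line searches, adaptive sampling and Nystr\"om preconditioning. It does not contain methods that inspect individual features of the examples.

Our lower bounds come from the following problem.

\begin{definition}
A $(k,\epsilon)$-solver is a query algorithm with explicit input $b\in\reals^n$ whose output $x$ satisfies
\[
\E\|Ax-b\|^2\le\epsilon\|b\|^2\qquad\text{whenever }k^{-2}I\preceq A\preceq I .
\]
The least number of queries of a $(k,\epsilon)$-solver is denoted by $\cT(n,k,\epsilon)$.
\end{definition}

A matrix-vector product costs $n$ queries, and reading $A$ costs $n(n+1)/2$. Chebyshev iteration thus gives, for $\epsilon\le1/2$,
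\begin{equation}\label{eqn:upper}
\cT(n,k,\epsilon)=O\big(\min\{n^2,\ nk\log(1/\epsilon)\}\big).
\end{equation}

\section{Main Results}

Lower bounds of order $k$ are known for the number of matrix-vector products (see Section~\ref{sec:coord}). They give only about $k$ queries in our model, because an algorithm may move to a new vector after every scalar answer, as SDCA does. The task is to recover the missing factor $n$. We use the two distributions in Figure~\ref{fig:hard}.

\begin{figure}[htbp]
\centering
\fbox{\begin{minipage}{0.88\linewidth}
\begin{center}\textbf{\texttt{Hard instances}}\end{center}
\textbf{Instance I:} Draw $A$ uniformly from $\Omega=\{A\in\Sym: A\succeq0,\ \tr A=n\}$.

\medskip
\textbf{Instance II} (parameters $\theta,\beta\in(0,1)$)\textbf{:}

\quad Draw independent $u,\xi\sim N(0,I_n)$.

\quad Independently draw $W$ so that $\sqrt{n/2}\,W$ is a standard Gaussian element of $\Sym$.

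\quad Let $A=(1+\theta^2)I-\theta W-\theta^2uu^\top/n$ and $b=\beta u+\xi$.
\end{minipage}}
\caption{The distributions used for Theorem~\ref{thm:all} and Theorem~\ref{thm:exact}.}
\label{fig:hard}
\end{figure}

In Instance I, the matrices consistent with the answers form a section of a convex body. A volume comparison shows that, until order $n^2$ queries have been made, no algorithm can become confident that $\lambda_{\min}(A)\ge C/n^2$. On the other hand, $O(n/k)$ calls to a solver can test this property. We obtain a bound for the entire range of condition numbers.

\begin{theorem}\label{thm:all}
There is an absolute constant $c>0$ such that for all sufficiently large $n$, all $2\le k\le n$ and all $0<\epsilon\le1/2$,
\[
\cT(n,k,\epsilon)+n\ \ge\ c\,nk\,\min\left\{1,\frac{\log(1/\epsilon)}{\log n}\right\}.
\]
\end{theorem}

For inverse-polynomial $\epsilon$ this is within a factor $O(\log n)$ of \eqref{eqn:upper}. At $k=n$ and $\epsilon=1/n$, solving one system costs as much as reading the matrix, up to a constant.

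The proof of Theorem~\ref{thm:all} treats the solver as a black box, and does not explain why each further digit of accuracy should cost as much as the first. For that we follow the information that the algorithm holds about the hidden vector $u$ of Instance II. This information has a ceiling, which an accurate solution almost attains. We show that $n/1000$ queries can close only an $O(1/k)$ fraction of the distance to the ceiling.

\begin{theorem}\label{thm:exact}
For every $\delta\in(0,1/3)$ there are $c_\delta,k_\delta>0$ such that for all sufficiently large $n$, all $k_\delta\le k\le n^{1/3-\delta}$ and all $1/n\le\epsilon\le1/2$,
\[
\cT(n,k,\epsilon)\ \ge\ c_\delta\,nk\log(1/\epsilon).
\]
\end{theorem}

In this range \eqref{eqn:upper} is optimal up to a constant factor. We do not determine the exact logarithmic factor for larger $k$, or for super-polynomially small $\epsilon$.

\section{Applications}

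We give three consequences. Throughout, $n$ is sufficiently large and $R=1$. Dimension $d=n$ suffices for all the lower bounds.

\subsection{Smooth losses}

Let $\phi_i(z)=(z-y_i)^2/2$, so that $\kappa=1/\lambda$. Take a system with $k^{-2}I\preceq A\preceq I$ and $b\ne0$, and set
\[
\lambda=\frac1{2nk^2},\qquad K=A-\lambda nI,\qquad y=\sqrt{2n}\,b/\|b\| .
\]
Then $A/2\preceq K\preceq I$, so $K$ is the Gram matrix of vectors of norm at most one. Also $P(0)=1$, and a query to $K$ is a query to $A$. The minimizer $w^*$ has coefficients $a^*=A^{-1}y$, and for $w=\sum_ia_ix_i$,
\[
P(w)-P(w^*)=\frac1{2n}(a-a^*)^\top KA(a-a^*)\ge\frac{\|Aa-y\|^2}{2\|y\|^2}.
\]
An algorithm with expected sub-optimality $\epsilon$ is therefore a $(k,2\epsilon)$-solver.

To make $k$ large enough even when $\kappa=n$, fix a large integer $r$. Carry out the construction with $n'=\lfloor n/r\rfloor$ examples, repeat each one $r$ times, and pad with zero examples and zero labels. The objective is then $rn'/n\in[1/2,1]$ times a ridge objective on $n'$ examples with parameter $\lambda n/(rn')$. The number of queries is hence at least $\cT(n',\sqrt{r\kappa/(2n)},4\epsilon)$. Both theorems now apply, since $\cT$ is monotone in $k$ and $\epsilon$.

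For the upper bound, the method of \citet{AZ17} keeps its iterates in the span of the examples and uses $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ queries.

\begin{corollary}\label{cor:smooth}
Consider \eqref{eqn:primal} with non-negative $1$-smooth losses, $P(0)\le1$ and $\kappa\ge n$. The number of queries needed for expected sub-optimality $\epsilon$ is
\begin{align*}
\Theta_\delta\big(\sqrt{n\kappa}\,\log(1/\epsilon)\big)&\qquad\text{if }\kappa\le n^{5/3-\delta}\text{ and }1/n\le\epsilon\le1/8,\\
\Omega\big(\min\{n^2,\sqrt{n\kappa}\}\big)&\qquad\text{for every }\kappa\ge n,\text{ if }\epsilon\le1/n .
\end{align*}
The lower bounds hold for ridge regression.
\end{corollary}

In particular, at $\lambda=\epsilon=1/n$ the $O(n\log n)$ bound of \citet{SZ12} is optimal, logarithm included.

\subsubsection*{Related Work}

Lower bounds for finite sums were proved by \citet{AB15} for deterministic algorithms, by \citet{LZ18} under a span assumption with a fixed sampling distribution, and by \citet{WS16} for all randomized algorithms. Their components are not losses of scalar linear predictions. \citet{AS16} do treat dual coordinate methods for linear predictors, but require the update rules to be oblivious to the data. Corollary~\ref{cor:smooth} places no restriction on how queries or updates are chosen.

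\subsection{Lipschitz losses}

Let $\phi_i(z)=|z-y_i|$, and suppose that $T$ queries give expected sub-optimality $\epsilon$ for every instance with parameter $\lambda$. Put $k=\min\{n,(16C\lambda n\epsilon\log n)^{-1/2}\}$ for a large absolute constant $C$. We may assume $k\ge2$, since the corollary below is trivial otherwise.

Take a system with $k^{-2}I\preceq A\preceq I$, together with a known bound $r\ge\|A^{-1}b\|$. Draw a uniformly random orthogonal matrix $O$, and let
\[
K=OAO^\top,\qquad y=sOb,\qquad s=\frac1{\lambda r\sqrt{Cn\log n}} .
\]
The vector $a^*=K^{-1}y$ has a uniformly random direction and norm at most $sr$. With probability at least $1-n^{-2}$ it satisfies $\|a^*\|_\infty\le1/(\lambda n)$. In that case $w^*=\sum_ia_i^*x_i$ fits every label and satisfies the subgradient optimality condition for \eqref{eqn:primal}.

Run the algorithm $O(\log n)$ times and keep the output $a$ of smallest objective, which costs $n$ queries to evaluate. With probability at least $1-n^{-2}$ it is $2\epsilon$-sub-optimal. Strong convexity then gives
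\[
\|s^{-1}O^\top a-A^{-1}b\|^2\le\frac{4\epsilon k^2}{\lambda s^2}\le\frac{r^2}4 .
\]
Start from $r=k^2\|b\|$ and repeat on the residual system, halving $r$ each time. After $O(\log n)$ rounds the residual has norm at most $\|b\|/n$, except with probability $O(n^{-2}\log n)$. If the final residual is longer than $b$, output zero. This is a $(k,1/n)$-solver with $O((T+n)\log^2n)$ queries, so Theorem~\ref{thm:all} gives the following.

\begin{corollary}\label{cor:lip}
For the absolute loss and any $\lambda,\epsilon>0$, a $T$-query algorithm with expected sub-optimality $\epsilon$ must have
\[
T+n=\Omega\left(\frac1{\log^3n}\,\min\left\{n^2,\sqrt{\frac n{\lambda\epsilon}}\right\}\right).
\]
\end{corollary}

\subsubsection*{Related Work}

For $1$-Lipschitz losses Prox-SDCA takes $\tilde O(n+1/(\lambda\epsilon))$ steps, where $\tilde O$ hides logarithms. Smoothing and acceleration reduce this to $\tilde O(n+\sqrt{n/(\lambda\epsilon)})$ \citep{SZ16}. By Corollary~\ref{cor:lip}, the second term can be improved only by logarithmic factors, up to the point where it is cheaper to read $K$. The corresponding bound of \citet{WS16} concerns general components with a proximal oracle.

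\subsection{Coordinate descent and derivative-free optimization}\label{sec:coord}

Let $f(x)=\frac12x^\top Ax-b^\top x$ with $k^{-2}I\preceq A\preceq I$, and let $f^*$ be its minimum. A function value, a partial derivative and a directional derivative are each one query to $A$. Suppose that $T$ queries guarantee
\begin{equation}\label{eqn:rel}
\E f(x)-f^*\le\epsilon\,(f(0)-f^*).
\end{equation}
Running the algorithm $j$ times, each time on the current residual, gives \eqref{eqn:rel} with $\epsilon^j$ in place of $\epsilon$. Since $f(x)-f^*=\frac12(Ax-b)^\top A^{-1}(Ax-b)$, this is a $(k,k^2\epsilon^j)$-solver. For $k\le n$ we conclude that $j(T+n)\ge\cT(n,k,1/n)$ with $j=\lceil3\log n/\log(1/\epsilon)\rceil$. Conversely, a gradient of $f$ is determined by $n$ partial derivatives or by $2n$ function values.

\begin{corollary}\label{cor:coord}
Let $k$ exceed a suitable constant depending on $\delta$. If $k\le n^{1/3-\delta}$ and $1/n\le\epsilon\le1/2$, then $\Theta_\delta(nk\log(1/\epsilon))$ partial derivatives are necessary and sufficient for \eqref{eqn:rel}. If $k\le n$ and $\epsilon\le1/n$, then $\Omega(nk)$ are necessary. The same statements hold for exact function values.
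\end{corollary}

\subsubsection*{Related Work}

These lower bounds match the rates of accelerated coordinate descent with equal coordinate smoothness \citep{Nes12,LS13} and of accelerated random search \citep{NS17}. For lower bounds on gradient-free methods over general convex classes, see \citet{Dorn26}.

The closest earlier results count matrix-vector products. \citet{SER18} tracked the information about a vector planted in a Gaussian matrix, and \citet{Sim18} applied this to linear systems. Instance II is a variant of their construction. \citet{BHSW20} derived a lower bound for regression from the difficulty of estimating the smallest eigenvalue of a Wishart matrix, and Theorem~\ref{thm:all} follows that plan. The optimal order $k\log(1/\epsilon)$ for randomized algorithms is established by \citet{DEM26} and \citet{Sha26}. Those arguments use the fact that a query applies the matrix to a single vector, and they charge one unit for the $n$ numbers it returns.

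Vector-matrix-vector queries were studied by \citet{RWZ20}. For general linear measurements, \citet{KW23} proved a nearly logarithmic lower bound on the number of adaptive rounds in low-rank recovery. We know of no earlier bound of order $nk$ for linear systems in either model.

\section{Proofs}

A query can be replaced by its component orthogonal to the earlier queries, and a redundant query by a new direction. So we may assume that $M_1,M_2,\ldots$ are orthonormal. For a random vector $u\in\reals^n$, let $\KL(u)$ be the relative entropy of its law with respect to $N(0,I)$. We use four known facts.

\begin{enumerate}
\item[(F1)] \citep{Tal96} If $\KL(u)<\infty$, then $u$ can be coupled with $g\sim N(0,I)$ so that $\E\|u-g\|^2\le2\KL(u)$. In particular $\|\E u\|^2\le2\KL(u)$. When this is applied to conditional laws, the couplings can be chosen measurably \citep[Corollary 5.22]{Vil09}.

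\item[(F2)] \citep{DS01,Jan97} Let $g\sim N(0,I)$. If $f$ is $L$-Lipschitz, then $\Pr[f(g)>\E f(g)+t]\le e^{-t^2/(2L^2)}$. If $f$ is a polynomial of degree at most four, then $\E|f(g)|^p\le C_p(\E|f(g)|)^p$ for every $p\ge1$, where $C_p$ depends only on $p$.

\item[(F3)] \citep{Mui82,DS01} Let $X$ be an $n\times d$ standard Gaussian matrix with $d\ge n$. The density of $XX^\top$ at $A\succ0$ is proportional to $(\det A)^{(d-n-1)/2}e^{-\tr A/2}$. We have $\E\|X\|\le\sqrt n+\sqrt d$. If $d=n+2$, then $\E\tr(XX^\top)^{-1}=n$.

\item[(F4)] \citep[Theorem 2.2]{EYY12} Let $W$ be as in Figure~\ref{fig:hard}, and fix $\delta,p>0$. With probability $1-O(n^{-p})$, we have $\|W\|\le2+n^{-2/3+\delta}$, and the empirical distribution function of the eigenvalues is uniformly within $n^{-1+\delta}$ of that of the semicircle law on $[-2,2]$.
\end{enumerate}

The next lemma lets us prove each theorem at a single accuracy.

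\begin{lemma}\label{lem:refine}
For every integer $j\ge1$, $\cT(n,k,\epsilon^j)\le j\,(\cT(n,k,\epsilon)+n)$.
\end{lemma}
\begin{proof}
Start at $x=0$. Compute $b-Ax$ with $n$ queries, run the solver on it with a fresh seed, and add the output to $x$. Each such round multiplies $\E\|Ax-b\|^2$ by at most $\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

Let $A$ be drawn from Instance I. Put $m=\dim\Omega=n(n+1)/2-1$, $\tau=10/m$ and $p_0=e^{-20}$.

\begin{lemma}\label{lem:section}
If an algorithm makes at most $m/2$ queries and then accepts or rejects, then
\[
\Pr[\text{accept},\ \|A\|\le5,\ \lambda_{\min}(A)\ge\tau]\le e^{-1}\Pr[\text{accept}].
\]
\end{lemma}
\begin{proof}
Given the seed and the answers, $A$ is almost surely uniform on an affine section $\Omega'$ of $\Omega$ of dimension at least $m/2$. This follows by induction from Fubini's theorem, because given the past, the next query is a fixed linear function. The decision is determined by the seed and the answers. So it suffices to show that the other two conditions hold on at most an $e^{-1}$ fraction of $\Omega'$.

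We may assume that $\Omega'$ contains a matrix $A_0$ with $\|A_0\|\le5$. If $A\in\Omega'$ and $A\succeq\tau I$, then
\[
A'=\frac{A-(\tau/5)A_0}{1-\tau/5}
\]
is positive semidefinite and lies in the affine hull of $\Omega'$. Hence $A'\in\Omega'$. All such $A$ therefore lie in $(\tau/5)A_0+(1-\tau/5)\Omega'$, whose relative volume is at most $(1-\tau/5)^{m/2}\le e^{-1}$.
\end{proof}

\begin{lemma}\label{lem:typical}
We have $\Pr[\|A\|>5]=o(1)$. For an absolute constant $C_1$ and large $n$, with probability at least $p_0/2$,
\begin{equation}\label{eqn:goodI}
\|A\|\le5,\qquad\lambda_{\min}(A)\ge2\tau,\qquad\tr A^{-1}\le C_1n^2 .
\end{equation}
\end{lemma}
\begin{proof}
By (F3) we can write $A=nXX^\top/\|X\|_F^2$, where $X$ is $n\times(n+1)$ and standard Gaussian. With probability $1-o(1)$ we have $\|X\|_F^2=(1+o(1))n^2$ and $\|X\|^2\le(4+o(1))n$, which proves the first claim.

The matrices in $\Omega$ with $\lambda_{\min}\ge2\tau$ form the set $2\tau I+(1-2\tau)\Omega$. Its probability is $(1-2\tau)^m=p_0-o(1)$.

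Let $X'$ be $X$ with one more Gaussian column. By interlacing,
\[
\tr(XX^\top)^{-1}\le1/\lambda_{\min}(XX^\top)+\tr(X'X'^\top)^{-1}.
\]
By (F3) and Markov's inequality, the last term exceeds $4n/p_0$ with probability at most $p_0/4$. Thus $\tr A^{-1}\le1/\lambda_{\min}(A)+8n^2/p_0$ except with probability $p_0/4+o(1)$. Intersecting the three events proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We build a test from a $(k,n^{-12})$-solver. Like the outer loop of \citet{SZ16}, it accelerates a sequence of calls on a more strongly regularized problem. Let
\[
\mu=\frac5{k^2-1},\qquad H=(\tau+\mu)(A+\mu I)^{-1}.
\]
Since $\tau/\mu=O(k^2/n^2)$, we have $\|H\|\le1+\tau/\mu=O(1)$. If $\|A\|\le5$, the matrix $(A+\mu I)/(5+\mu)$ has spectrum in $[k^{-2},1]$. One call to the solver then computes $Hv$, for any given $v$, with error at most $n^{-5}\|H\|\|v\|$, except with probability $n^{-2}$.

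Choose an absolute constant $C_2\ge1$ such that $V=C_2(n/k)^2$ is at least $2(\tau+\mu)C_1n^2$. Let $\ell=\lceil40\sqrt V/p_0\rceil=O(n/k)$. Let $U_j$ be the Chebyshev polynomials of the second kind, defined by $U_{-1}=0$, $U_0=1$ and $U_{j+1}(z)=2zU_j(z)-U_{j-1}(z)$. The test draws $g\sim N(0,I)$ and uses $\ell+1$ solver calls to run the recurrence
\[
v_{-1}=0,\qquad v_0=Hg,\qquad v_{j+1}=2Hv_j-v_{j-1}.
\]
It accepts if the computed $v_\ell$ has norm at most $2\sqrt V+1$. Without solver errors, $v_\ell=U_\ell(H)Hg$.

We first bound the effect of these errors. We have $|U_j|\le j+1$ on $[0,1]$, and $U_j(\cosh t)\le(j+1)e^{jt}$ for $t\ge0$. Since $\ell\sqrt{2\tau/\mu}=O(1)$, it follows that $\|U_j(H)\|=O(n)$ for $j\le\ell$. An error $e_i$ made in forming $v_i$ contributes $U_{j-i}(H)e_i$ to $v_j$. Suppose that $\|A\|\le5$, that $\|g\|\le n$ and that every call succeeds; together these have probability $1-o(1)$. By induction each computed $v_j$ has norm $O(n\|g\|)$, and its total error is $O(\ell\cdot n\cdot n^{-5}\cdot n\|g\|)=o(1)$.

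Suppose that \eqref{eqn:goodI} holds. An eigenvalue $\nu\ge2\tau$ of $A$ corresponds to the eigenvalue $z=(\tau+\mu)/(\nu+\mu)<1$ of $H$, and
\[
z^2U_\ell(z)^2\le\frac{z^2}{1-z^2}\le\frac z{1-z}=\frac{\tau+\mu}{\nu-\tau}\le\frac{2(\tau+\mu)}\nu .
\]
Summing over the eigenvalues gives $\E_g\|U_\ell(H)Hg\|^2\le V$. By Markov's inequality and Lemma~\ref{lem:typical},
\begin{equation}\label{eqn:accept}
\Pr[\text{accept}]\ge\tfrac38p_0-o(1).
\end{equation}

Suppose instead that $\lambda_{\min}(A)<\tau$, with unit eigenvector $e$. The corresponding $z$ is at least one, so $\|U_\ell(H)Hg\|\ge(\ell+1)|e^\top g|$. The right side is at most $2\sqrt V+2$ with probability at most $4\sqrt V/\ell\le p_0/10$.

If the test made at most $m/2$ queries, Lemma~\ref{lem:section} would now give
\[
\Pr[\text{accept}]\le e^{-1}\Pr[\text{accept}]+p_0/10+o(1),
\]
which contradicts \eqref{eqn:accept}. Hence $\cT(n,k,n^{-12})>m/(2\ell+2)=\Omega(nk)$. The theorem follows from Lemma~\ref{lem:refine} with $j=\lceil12\log n/\log(1/\epsilon)\rceil$.
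\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}

Assume $2400\le k\le n^{1/3-\delta}$. We use Instance II with
\[
\eta=6/k,\qquad\theta^2=1-\eta,\qquad\rho=(n\eta^3)^{-1/4},\qquad\beta^2=\rho\eta^2 .
\]
Also put $q=n\beta^2$, $\zeta=\rho\eta$ and $s_{\max}=(n/\eta)\log n$. These parameters satisfy
\begin{equation}\label{eqn:params}
\eta\le\frac1{400},\quad\rho\le n^{-3\delta/4},\quad\rho q=\frac1{\rho^2\eta},\quad\zeta\sqrt n\ge\frac1\rho,\quad\frac{\zeta n}{\sqrt{s_{\max}}}=\frac1{\rho\sqrt{\log n}} .
\end{equation}
Asymptotic statements below may depend on $\delta$, but are uniform in $k$ and in the algorithm. An event is \emph{negligible} if its probability is $O(n^{-p})$ for every fixed $p$. By the Cauchy--Schwarz inequality, such an event contributes $o(1)$ to the mean of any variable whose second moment is polynomial in $n$.

Define $Z(u)=(uu^\top-I)/\sqrt{2n}$. Querying $A$ is equivalent to querying $\theta Z(u)+\sqrt{n/2}\,W$. Let $\cF_t$ consist of the seed, $b$ and the first $t$ answers. Let $\Pi_t$ be the orthogonal projection of $\Sym$ onto the span of $M_1,\ldots,M_t$. We track two quantities,
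\[
Q_t=2I(u;\cF_t),\qquad E_t=\E\|\Pi_tZ(u)\|_F^2 ,
\]
where $I(\cdot\,;\cdot)$ is mutual information. The queries are orthonormal, so given $u$ and $\cF_{t-1}$, the $t$-th answer has law $N(\theta\langle M_t,Z(u)\rangle,1)$. Its conditional mutual information with $u$ is at most the expected relative entropy of this law with respect to $N(0,1)$. By the chain rule,
\begin{equation}\label{eqn:chain}
Q_0=n\log(1+\beta^2)\le q,\qquad Q_t-Q_s\le\theta^2(E_t-E_s)\quad(s\le t).
\end{equation}

We will use two elementary identities. For $g\sim N(0,I)$ and a fixed orthogonal projection $\Pi$ of rank $s$, we have $\E\|\Pi Z(g)\|_F^2=s/n$. For any $u,g\in\reals^n$,
\begin{equation}\label{eqn:Zdiff}
\|Z(u)-Z(g)\|_F^2=\frac{2\|u\|^2+2\|g\|^2-\|u-g\|^2}{4n}\,\|u-g\|^2+\frac{(\|u\|^2-\|g\|^2)^2}{4n}.
\end{equation}
If $u$ and $g$ are each standard Gaussian, the last term has mean at most $2$ under any coupling.

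The plan is to replace $u$, at time $s$, by a vector $g$ about which the algorithm knows nothing. Lemma~\ref{lem:replace} shows that this changes the unmeasured part of $Z(u)$ by only about $Q_s-E_s$ in squared norm. Lemma~\ref{lem:window} then limits what a short run of queries can capture of $Z(g)$. We begin with a form of (F1) that absorbs a cross term.

\begin{lemma}\label{lem:transport}
Let $0\preceq S\prec I$ be fixed and let $\KL(u)<\infty$. Then $u$ can be coupled with $g\sim N(0,I)$ so that
\[
\E\big[\|u-g\|^2+2(u-g)^\top Sg\big]\le2\KL(u)-2\log\det(I-S).
\]
\end{lemma}
\begin{proof}
Apply (F1) to $v=(I-S)u$. Together with the change of variables formula, this gives
\[
n-2\E v^\top g\le2\KL(v)-\E\|v\|^2=2\KL(u)-\E\|u\|^2-2\log\det(I-S).
\]
The left side of the claimed inequality equals $\E\|u\|^2+n-2\E v^\top g-2\tr S$.
\end{proof}

\begin{lemma}\label{lem:replace}
For every $s\le s_{\max}$ there is a vector $g\sim N(0,I)$, generated from $(u,\cF_s)$ and fresh randomness, that is independent of $\cF_s$ and satisfies
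\[
\E\|(\mathrm{Id}-\Pi_s)(Z(u)-Z(g))\|_F^2\le(1+3\zeta)Q_s-E_s+\rho q/2 .
\]
\end{lemma}
\begin{proof}
Define the $\cF_s$-measurable matrix
\[
S=\frac2{(1+3\zeta)n}\sum_{t\le s}M_t^2 .
\]
The squares of a full orthonormal basis of $\Sym$ sum to $\frac{n+1}2I$. Hence $0\preceq S\preceq(1-1/n)I$, and by convexity $-\log\det(I-S)\le2\tr S\,\log n$. Apply Lemma~\ref{lem:transport} to the law of $u$ given $\cF_s$. The resulting $g$ is standard Gaussian given $\cF_s$, and so is independent of it. Writing $h=u-g$ and averaging over $\cF_s$, we get
\begin{equation}\label{eqn:coupling}
(1+3\zeta)\,\E\big[\|h\|^2+2h^\top Sg\big]\le(1+3\zeta)Q_s+8(s/n)\log n .
\end{equation}

Let $N=\Pi_s(gg^\top-I)$. Expanding $\Pi_sZ(u)$ around $\Pi_sZ(g)$ gives
\begin{equation}\label{eqn:split}
\|\Pi_sZ(u)\|_F^2+\|(\mathrm{Id}-\Pi_s)(Z(u)-Z(g))\|_F^2
=\|Z(u)-Z(g)\|_F^2+\frac{2h^\top Ng+h^\top Nh}n+\frac{\|N\|_F^2}{2n}.
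\end{equation}
To compute $Ng$, write $g_j(g_ag_b-\delta_{ab})=H_{jab}+\delta_{ja}g_b+\delta_{jb}g_a$, where $\delta_{ab}$ is the Kronecker symbol and $H_{jab}$ is a third-order Hermite polynomial. Then
\[
Ng=2\sum_{t\le s}M_t^2g+\Psi=(1+3\zeta)n\,Sg+\Psi,\qquad\Psi_i=\sum_{j,a,b}\sum_{t\le s}(M_t)_{ij}(M_t)_{ab}H_{jab}.
\]
For fixed coefficients, $\E(\sum c_{jab}H_{jab})^2\le6\sum c_{jab}^2$. The tensor $\sum_{t\le s}M_t\otimes M_t$ is independent of $g$ and has squared norm $s$. Thus $\E\|\Psi\|^2\le6s$.

Now use \eqref{eqn:Zdiff} and the inequality $2h^\top\Psi/n\le\zeta\|h\|^2+\|\Psi\|^2/(\zeta n^2)$. The right side of \eqref{eqn:split} is at most
\[
\left(\frac{\|u\|^2+\|g\|^2}{2n}+\frac{\|N\|_F}n+\zeta\right)\|h\|^2+2(1+3\zeta)h^\top Sg
+\frac{(\|u\|^2-\|g\|^2)^2}{4n}+\frac{\|\Psi\|^2}{\zeta n^2}+\frac{\|N\|_F^2}{2n}.
\]
Since $\E[\|N\|_F^2\mid\cF_s]=2s$, fact (F2) and \eqref{eqn:params} show that outside a negligible event, $\|N\|_F\le\zeta n$ and $\|u\|^2,\|g\|^2\le(1+\zeta)n$. The coefficient of $\|h\|^2$ is then at most $1+3\zeta$. Taking expectations and using \eqref{eqn:coupling}, the mean of \eqref{eqn:split} is at most
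\[
(1+3\zeta)Q_s+\frac{8s\log n}n+2+\frac{6s}{\zeta n^2}+\frac sn+o(1).
\]
The terms after the first sum to $O(\eta^{-1}\log^2n)$, which is $o(\rho q)$ by \eqref{eqn:params}. Subtracting $E_s$ proves the lemma.
\end{proof}

What matters in the next lemma is that the constant $0.9$ is smaller than one.

\begin{lemma}\label{lem:window}
Let $g\sim N(0,I)$, and let $\cF$ be a random variable that may depend on $g$. Let $\Pi$ be an orthogonal projection of $\Sym$, determined by $\cF$, of rank at most $n/1000$. For large $n$,
\[
\big(\E\|\Pi Z(g)\|_F^2\big)^{1/2}\le0.9\sqrt{2I(g;\cF)}+2 .
\]
\end{lemma}
\begin{proof}
Apply (F1) given $\cF$. We obtain $g'\sim N(0,I)$, independent of $\cF$, such that $h=g-g'$ has $\E\|h\|^2\le2I(g;\cF)$. Let
\[
\omega=\sup_{\|v\|=1}\|\Pi(g'v^\top+vg'^\top)\|_F .
\]
Given $\cF$, this is a $2$-Lipschitz function of $g'$. If $B_1,B_2,\ldots$ is an orthonormal basis of the range of $\Pi$, then $\omega^2\le4\sum_i\|B_ig'\|^2$, and so $\E[\omega^2\mid\cF]\le n/250$. By (F2), outside a negligible event we have $\omega\le\sqrt n/10$ and $\|g\|^2,\|g'\|^2\le1.01n$.

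Assume these bounds. If $\|h\|^2\le n$, then
\[
\|\Pi(Z(g)-Z(g'))\|_F^2\le\frac{(\omega\|h\|+\|h\|^2)^2}{2n}\le0.61\|h\|^2 .
\]
If $\|h\|^2>n$, then \eqref{eqn:Zdiff} bounds the same quantity by $0.76\|h\|^2+(\|g\|^2-\|g'\|^2)^2/(4n)$. Therefore
\[
\E\|\Pi(Z(g)-Z(g'))\|_F^2\le0.76\,\E\|h\|^2+2+o(1).
\]
Since $\E\|\Pi Z(g')\|_F^2\le1/1000$, the triangle inequality completes the proof.
\end{proof}

Together, the two lemmas limit the speed at which information can grow. Let $\Delta=\lfloor n/1000\rfloor$.

\begin{lemma}\label{lem:key}
For every algorithm and every integer $j\ge0$ with $j\Delta\le s_{\max}$,
\[
Q_{j\Delta}\le\frac q\eta\left(1+8\rho-\tfrac12e^{-400\eta j}\right).
\]
\end{lemma}
\begin{proof}
Let $t=s+\Delta\le s_{\max}$, $\Pi=\Pi_t-\Pi_s$ and $D=E_t-E_s=\E\|\Pi Z(u)\|_F^2$. Take $g$ from Lemma~\ref{lem:replace}, and let $\Gamma$ be the upper bound stated there. The vector $g$ is independent of $\cF_s$, and is conditionally independent of $\cF_t$ given $(u,\cF_s)$. Data processing and \eqref{eqn:chain} give
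\[
2I(g;\cF_t)=2I(g;\cF_t\mid\cF_s)\le2I(u;\cF_t\mid\cF_s)=Q_t-Q_s\le D .
\]
Write $\Pi Z(u)=\Pi(Z(u)-Z(g))+\Pi Z(g)$. The range of $\Pi$ is orthogonal to that of $\Pi_s$, so Lemmas~\ref{lem:replace} and~\ref{lem:window} yield
\[
\sqrt D\le\sqrt\Gamma+0.9\sqrt D+2 .
\]
Hence $D\le200(\Gamma+4)$. Substituting $Q_s\le q+(1-\eta)E_s$ and $\zeta=\rho\eta$, and using $\rho q\ge8$, we obtain
\[
D\le200\big((1+4\rho)q-(1-3\rho)\eta E_s\big)=200(1-3\rho)\eta\,(\bar E-E_s),\qquad\bar E=\frac{1+4\rho}{1-3\rho}\cdot\frac q\eta .
\]
In particular $E_s\le\bar E$, and $\bar E-E_{s+\Delta}\ge(1-200\eta)(\bar E-E_s)$. Since $E_0=0$ and $\eta\le1/400$, induction gives $E_{j\Delta}\le\bar E\,(1-e^{-400\eta j})$. Finally, use $Q_{j\Delta}\le q+(1-\eta)E_{j\Delta}$ and $\bar E\le(1+8\rho)q/\eta$.
\end{proof}

It remains to show that solving the system brings $Q_t$ close to $q/\eta$.

\begin{lemma}\label{lem:reveal}
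If a $(k,n^{-4})$-solver with $T$ queries is run on $(A/5,b/5)$, then $Q_T\ge(1-9\rho)q/\eta$.
\end{lemma}
\begin{proof}
Let $f(z)=(1+\theta^2-\theta z)^{-1}$ and $G=f(W)$. On $[-2,2]$ we have $f(z)=\sum_{j\ge0}\theta^jU_j(z/2)$, and the polynomials $U_j(z/2)$ are orthonormal for the semicircle law. Under that law, $f$ therefore has mean $1$ and $f^2$ has mean $1/\eta$.

Since $1-\theta\ge\eta/2$, the function $f$ is positive, increasing and at most $5/\eta^2$ for $|z|\le2+\eta^2/100$. By (F4) and integration by parts, outside a negligible event we have $\frac15I\preceq G\preceq\frac5{\eta^2}I$ and
\[
\left|\frac{\tr G}n-1\right|\le\frac{5n^\delta}{n\eta^2}=o(\rho\eta),\qquad\left|\frac{\tr G^2}n-\frac1\eta\right|\le\frac{25n^\delta}{n\eta^4}=o(\rho/\eta).
\]
Given such a $W$, the standard deviations of $u^\top Gu/n$ and $u^\top G^2u/n$ are at most $2\rho^2\eta$ and $10\rho^2/\eta$ respectively. By (F2) there is an event $\cG$, determined by $(W,u)$ and with negligible complement, on which the above bounds hold and also
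\[
\left|\frac{u^\top Gu}n-1\right|\le\rho\eta,\qquad\frac{u^\top G^2u}n\le\frac{1+\rho}\eta,\qquad\|u\|\le2\sqrt n .
\]

On $\cG$, the number $\sigma=1-\theta^2u^\top Gu/n$ lies in $[(1-\rho)\eta,(1+\rho)\eta]$. The Sherman--Morrison formula gives
\[
A^{-1}=G+\frac{\theta^2\,Guu^\top G}{n\sigma},\qquad A^{-1}u=\frac{Gu}\sigma .
\]
The rank-one term has norm at most $2/\eta^2=2\rho^2\sqrt{n/\eta}$. Thus $\frac{\eta^2}7I\preceq A\preceq5I$, so $A/5$ is a valid input for the solver. Moreover,
\[
u^\top A^{-1}u\ge(1-2\rho)\frac n\eta,\qquad\tr A^{-2}\le(1+2\rho)\frac n\eta,\qquad\|A^{-1}u\|^2\le\frac{2n}{\eta^3}.
\]
Let $v^*=\beta A^{-1}b$. Averaging over $\xi$, which is independent of $(W,u)$, we find on $\cG$ that
\begin{equation}\label{eqn:overlap}
\|u\|^2-\E_\xi\|u-v^*\|^2=2\beta^2u^\top A^{-1}u-\beta^2\tr A^{-2}-\beta^4\|A^{-1}u\|^2\ge(1-8\rho)\frac q\eta .
\end{equation}

Let $x$ be the output of the solver. Since $\E\|b\|^2\le2n$,
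\[
\E\big[\mathbf 1_\cG\|\beta x-v^*\|^2\big]\le49\eta^{-4}\cdot n^{-4}\cdot2n\le1/n .
\]
Let $v$ be the projection of $\beta x$ onto the ball of radius $2\sqrt n$. On $\cG$ we have $\|u-v\|\le\|u-\beta x\|$, and the complement of $\cG$ contributes $o(1)$ to $\E\|u-v\|^2$. By \eqref{eqn:overlap} and the triangle inequality,
\[
\E\|u-v\|^2\le n-(1-8\rho)q/\eta+O(1).
\]
The vector $v$ is a function of $\cF_T$, so (F1) gives
\[
Q_T\ge\E\big\|\E[u\mid\cF_T]\big\|^2=n-\E\big\|u-\E[u\mid\cF_T]\big\|^2\ge n-\E\|u-v\|^2 .
\]
The lemma follows because $\rho q/\eta\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $T=\cT(n,k,n^{-4})$ and $j=\lceil T/\Delta\rceil$. If $j\Delta>s_{\max}$, then $T=\Omega(nk\log n)$. Otherwise, pad an optimal solver to $j\Delta$ queries. Lemmas~\ref{lem:key} and~\ref{lem:reveal} give $e^{-400\eta j}\le34\rho\le n^{-\delta/2}$, and hence $j\ge\delta\log n/(800\eta)$. In both cases $T\ge c\,\delta\,nk\log n$ for an absolute constant $c>0$.

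For $1/n\le\epsilon\le1/2$, apply Lemma~\ref{lem:refine} with $\lceil4\log n/\log(1/\epsilon)\rceil\le5\log n/\log(1/\epsilon)$ rounds. This gives
\[
\cT(n,k,\epsilon)+n\ge(c\delta/5)\,nk\log(1/\epsilon).
\]
For $k_\delta$ large enough, $n$ is at most half of the right side, and the theorem follows.
\end{proof}

\end{document}
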